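# A cube law for reusing quantum prediction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum machine learning (ML) model may store what it has learned in a quantum state, and a single prediction may destroy that state. We ask how much accuracy is lost if the state must instead be measured once, before any input arrives, to give a reusable classical model. For squared error the loss is known to be at most a factor of two. We prove that, for average prediction error in $L^p$, the loss is bounded by a constant exactly when $p<3$. For $p>3$, error $\epsilon$ becomes $\Theta(\epsilon^{3/p})$ in the hardest learning problems, which need only two possible inputs. For worst-case prediction over $n$-bit inputs, a model that is always $\epsilon$-accurate can be made reusable with error $O(2^{n/3}\epsilon)$, and this is also optimal. The upper bounds do not depend on the size of the quantum memory. The lower bounds hold against every measurement.

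## I. INTRODUCTION

Huang, Kueng, and Preskill [1] compared classical and quantum ML models that predict functions of the form

$$f_{\mathcal E}(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big),\tag{1}$$

where $x$ is a classical input, $\mathcal E$ is an unknown quantum process, and $O$ is a known observable. Their quantum model stores a state at the end of training and measures it after the input is revealed. Their bound on quantum advantage assumes that this state yields an entire prediction function. But the measurements for different inputs can be incompatible, so a state might support one excellent prediction and no more.

This raises a question about the prediction phase alone. *If a trained quantum state can answer any one input with error $\epsilon$, how accurately can it answer all inputs?* Equivalently, what is gained by keeping the trained model in a quantum memory?

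For squared error, known results give the answer. The pretty good measurement (PGM) estimates every parameter of an ensemble with at most twice its optimal mean squared error [2, 3]. This extends to the loss $|u|^p$ for $p\le2$ [4]. For a model that is always $\epsilon$-accurate, it bounds the probability of an error of size $t$ after conversion by $O((\epsilon/t)^2)$. The argument needs a positivity property that fails for every $p>2$, and bounding incompatibility without that property was left open in Ref. [4].

We show that the correct bound is $O((\epsilon/t)^3)$, and that no measurement achieves a better exponent in general. This cube law produces a threshold at the third moment for average-case prediction. It also determines the cost of reuse for worst-case prediction, up to constant factors. Appendix A discusses related work.

## II. MACHINE LEARNING SETTINGS

The process $\mathcal E$ belongs to a known set $\mathcal F$ of CPTP maps from $n$ qubits to $m$ qubits, and $\|O\|\le1$. Inputs are strings $x\in\{0,1\}^n$, and predictions lie in $[-1,1]$. Hilbert spaces are finite-dimensional and POVMs have finitely many outcomes. We disregard runtime. The letters $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$.

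*a. Learning phase.* As in Ref. [1], the model makes $N_{\rm Q}$ coherent queries to $\mathcal E$, interleaved with arbitrary quantum processing. The result is a state $\rho_{\mathcal E}$.

*b. Single-use model.* Given $x$, the model measures $\rho_{\mathcal E}$ with a POVM $\{M_{y|x}\}_y$ and predicts the outcome $y$.

*c. Reusable model.* The model measures $\rho_{\mathcal E}$ with one POVM whose outcome is a function $h:\{0,1\}^n\to[-1,1]$. On input $x$ it predicts $y=h(x)$. This includes every procedure that keeps a quantum memory while answering all inputs in succession, because such a procedure amounts to one POVM.

## III. AVERAGE-CASE PREDICTION ERROR

For a known input distribution $\mathcal D$, define

$$\operatorname{err}_p=\sup_{\mathcal E\in\mathcal F}\Big(\mathbb E_{x\sim\mathcal D}\,\mathbb E\,|y-f_{\mathcal E}(x)|^p\Big)^{1/p}.\tag{2}$$

The inner expectation is over measurement outcomes. Our first result converts any single-use model without further queries.

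**Theorem 1.** *Let $p\ge2$ and $0<\epsilon\le1/3$. Suppose a single-use model achieves $\operatorname{err}_p\le\epsilon$. Then a reusable model with the same learning phase achieves*

$$\operatorname{err}_p\le C_p\times\begin{cases}\epsilon,&p<3,\\ \epsilon\log(1/\epsilon),&p=3,\\ \epsilon^{3/p},&p>3.\end{cases}\tag{3}$$

*Proof sketch.* By the minimax theorem, it suffices to analyze the PGM for a prior on $\mathcal F$. Fix $x$, and place the possible true values and predictions on a line. The amplitudes of the single-use measurement form a Hamiltonian $A$ whose hops along this line are mostly short. The amplitudes of the PGM are entries of $|A|$. We express $|A|$ through resolvents and use conservation of current to bound how many modes can travel a given distance. The full proof is in Appendix B. □

The change at $p=3$ is unavoidable.

**Theorem 2.** *For every sufficiently small $\epsilon$, there are two learning problems with $n=1$, $m=O(\log(1/\epsilon))$, and uniform $\mathcal D$, with the following properties.*

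*(i) In the first, a one-query single-use model has error at most $\epsilon$ with certainty. Every one-query reusable model satisfies, for some $\mathcal E\in\mathcal F$,*

$$\Pr\big[\max_x|h(x)-f_{\mathcal E}(x)|\ge c\big]\ge c\,\epsilon^3.\tag{4}$$

*In particular, it has $\operatorname{err}_p=\Omega(\epsilon^{3/p})$.*

*(ii) In the second, a one-query single-use model has $\operatorname{err}_3\le\epsilon$. Every one-query reusable model has $\operatorname{err}_3\ge c\,\epsilon\log^{1/3}(1/\epsilon)$.*

*Proof sketch.* Take two spins of integer size $j\approx1/\epsilon$, and let $S=Z_1+Z_2$. Since $S$ has integer spectrum, $S(S-1)$ is positive semidefinite. We use it as the Gram matrix of states labeled by the eigenvalues of $X_1$ and $X_2$. This matrix is banded, so either label can be measured to within $2$ with certainty.

Its kernel also contains two adjacent eigenspaces of $S$. An exact operator identity then forces any joint measurement to make an error of order $j$ with probability $\Omega(j^{-3})$. Part (ii) amplifies this effect with a polynomial filter. The full proof is in Appendix C. □

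Together with the known result for $p\le2$, these theorems show that reuse costs a bounded factor in $L^p$ if and only if $p<3$.

## IV. WORST-CASE PREDICTION ERROR

We may instead require the reusable model to be accurate on all inputs at once. The factor-two bound and a union bound give error $O((2^n/\delta)^{1/2}\epsilon)$ with failure probability $\delta$. Control of any moment above the third reduces the exponent.

**Theorem 3.** *Let $p>3$, $\epsilon>0$, and $0<\delta<1$. Suppose a single-use model achieves $\operatorname{err}_p\le\epsilon$ for uniform $\mathcal D$. Then a reusable model with the same learning phase satisfies, for every $\mathcal E\in\mathcal F$,*

$$\max_x|h(x)-f_{\mathcal E}(x)|\le C_p\,(2^n/\delta)^{1/3}\epsilon\tag{5}$$

*with probability at least $1-\delta$.*

The dependence on $n$, $\delta$, and $\epsilon$ is optimal, even if the single-use model never fails.

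**Theorem 4.** *Let $n\ge1$, $\epsilon>0$, $0<\delta\le1/4$, and $2^n/\delta\ge C$. There is a learning problem in which a one-query single-use model has error at most $\epsilon$ with certainty on every input. Every one-query reusable model satisfies, for some $\mathcal E\in\mathcal F$,*

$$\max_x|h(x)-f_{\mathcal E}(x)|\ge c\min\{1,(2^n/\delta)^{1/3}\epsilon\}\tag{6}$$

*with probability greater than $\delta$.*

The proofs are in Appendices B and C. The last example uses $2^{n-1}$ independent pairs of spins, so $m=O(2^n\log(2^n/\delta))$. Table 1 summarizes the results.

| Error measure | From the factor-two bound | Upper bound | Lower bound |
|---|---|---|---|
| $L^p$, $2<p<3$ | $\epsilon^{2/p}$ | $\epsilon$ | $\epsilon$ (trivial) |
| $L^3$ | $\epsilon^{2/3}$ | $\epsilon\log(1/\epsilon)$ | $\epsilon\log^{1/3}(1/\epsilon)$ |
| $L^p$, $p>3$ | $\epsilon^{2/p}$ | $\epsilon^{3/p}$ | $\epsilon^{3/p}$ |
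| Worst case, fixed $\delta$ | $2^{n/2}\epsilon$ | $2^{n/3}\epsilon$ | $\min\{1,2^{n/3}\epsilon\}$ |

*Table 1: Error of a reusable model obtained from a single-use model of error $\epsilon$, up to constants. In the last row, the single-use model is always $\epsilon$-accurate.*

## V. CONCLUSION AND OUTLOOK

Keeping a trained model in quantum memory improves its error by at most a constant factor below the third moment. From the third moment on, the improvement can be unbounded, because waiting for the input can suppress rare, large errors that no measurement made in advance avoids.

Our proofs work with ensembles, so they also apply to Bayesian multiparameter estimation. They answer the question of Ref. [4] for power losses: the ratio of joint to separate optimal risk is universally bounded exactly when $p<3$.

Two questions remain. We have not determined the power of the logarithm at $p=3$. Also, our comparison fixes the number of queries, and a second query removes the separation in our examples. The optimal tail obtainable from $k\ge2$ copies of a trained state, when there are many inputs, is open.

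## Appendix A: Related works

*Joint estimation.* The factor-two bounds [2–4] descend from the theorem of Barnum and Knill [5]. Lin and de Wolf [6] used a single PGM to recover almost all bits of a quantum random access code. Ref. [4] is the closest to our work. It treats losses of negative type, a class that contains $|u|^p$ only for $p\le2$.

*Shadow tomography.* We take the combination of the PGM with a minimax argument from Harrow and Winter [7] and from dimension-free shadow tomography [8, 9]. The latter algorithms reduce their failure probability by using more copies. Grewal et al. [9] also show that the error probability of the PGM itself can decay only polynomially. Our upper bounds use no additional copies, and our lower bounds apply to all POVMs.

*Measuring first.* The value of waiting for classical information before measuring was studied for state discrimination in Ref. [10]. Gyurik, Molteni, and Dunjko [11] separate learners with a fixed measurement from learners that adapt it during training. Jerbi et al. [12] study the computational power of models that are trained quantumly and deployed classically.

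*Techniques.* The critical exponent has a scalar precedent: $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $0\le s<3/2$ [13]. Here $p$ plays the role of $2s$. Our resolvent estimate is in the spirit of Combes and Thomas [14], but controls individual singular values without a bound on the operator norm. Quadratics that vanish at consecutive integers are familiar from sum-of-squares lower bounds [15, 16]. The proofs below do not rely on these results.

## Appendix B: Proofs of Theorems 1 and 3

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $s_1\ge s_2\ge\cdots$ for singular values, padded with zeros.

### 1. A matrix inequality

Fix $L>0$ and a nonincreasing function $w:(0,\infty)\to(0,\infty)$ with $W=\int_0^Lw(u)\,du<\infty$. Define $\Phi(0)=0$ and

$$\Phi(u)=\frac{W^2u}{L^3w(u)^2}\quad(0<u\le L),\qquad\Phi(u)=1\quad(u>L).$$

**Proposition 1.** *Let $A$ be a Hermitian matrix and $|A|=\sqrt{A^2}$. Assign a position $z_k\in\mathbb R$ to each index, and put $\ell_{kl}=|z_k-z_l|$. Then*

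$$\sum_{\ell_{kl}\ge7L}\big|\,|A|_{kl}\big|^2\le C\sum_{k,l}|A_{kl}|^2\,\Phi(\ell_{kl}).\tag{B1}$$

*Proof.* **Step 1: Removing long hops.** Obtain $B$ from $A$ by setting to zero the entries with $\ell_{kl}>L$. Let $E_\lambda$ and $E'_{\lambda'}$ be the spectral projectors of $A$ and $B$. Then

$$\big\||A|-|B|\big\|_2^2=\sum_{\lambda,\lambda'}(|\lambda|-|\lambda'|)^2\operatorname{tr}(E_\lambda E'_{\lambda'})\le\|A-B\|_2^2=\sum_{\ell_{kl}>L}|A_{kl}|^2.$$

It therefore suffices to prove (B1) for $B$.

**Step 2: The current across a cut.** Let $P_a$ project onto the coordinates with $z_k>a$, and let $Q_a=I-P_a$. For $a\notin\{z_k\}$, let $D_a$ be diagonal with entries $w(|z_k-a|)\mathbf 1\{|z_k-a|\le L\}$. Define

$$(H_a)_{kl}=\frac{B_{kl}}{\sqrt{w(z_k-a)\,w(a-z_l)}}\quad\text{if }z_l<a<z_k,$$

and set the other entries of $H_a$ to zero. Then $P_aBQ_a=D_a^{1/2}H_aD_a^{1/2}$. Integrating over $a$ and using monotonicity of $w$ gives

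$$\int_{\mathbb R}D_a\,da=2WI,\qquad\int_{\mathbb R}\|H_a\|_2^2\,da\le\sum_{0<\ell_{kl}\le L}\frac{|B_{kl}|^2\ell_{kl}}{w(\ell_{kl})^2}.\tag{B2}$$

Suppose $P_a(B-i\eta)\psi=0$ for a real $\eta\ne0$. Since $\langle\psi,P_aBP_a\psi\rangle$ is real, we have $\eta\|P_a\psi\|^2=\operatorname{Im}\langle\psi,P_aBQ_a\psi\rangle$. Hence

$$|\eta|\,\|P_a\psi\|^2\le\|D_a^{1/2}\psi\|\,\|H_aD_a^{1/2}\psi\|.\tag{B3}$$

**Step 3: Singular values of the resolvent.** Fix $b\in\mathbb R$ and put $b_\nu=b+2\nu L$ for $\nu=0,1,2,3$. The operator $R_\eta=\eta(B-i\eta)^{-1}$ has norm at most $1$. Define

$$T_\eta=P_{b_3}R_\eta Q_b,\qquad\tau_r^2=\frac1L\int_b^{b_3}s_r(H_a)^2\,da,\qquad u_r=\frac{48W\tau_r}{L}.$$

We claim that, for every integer $r\ge1$,

$$s_{6r-5}(T_\eta)\le\min\{1,(u_r/|\eta|)^{3/2}\}.\tag{B4}$$

Let $\mathcal V$ be any subspace of dimension $6r-5$. For $v\in\mathcal V$, put $\psi=R_\eta Q_bv$. Since $(B-i\eta)\psi=\eta Q_bv$, inequality (B3) holds at every cut $a>b$.

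For $\nu\in\{0,1,2\}$, let $\Pi$ project onto $P_{b_\nu}R_\eta Q_b\mathcal V$. Its rank is at most $6r$. By (B2) and Markov's inequality, there is an $a\in(b_\nu+L,b_{\nu+1})\setminus\{z_k\}$ with

$$\operatorname{tr}(\Pi D_a\Pi)\le24Wr/L,\qquad s_r(H_a)\le2\tau_r.$$

Indeed, these conditions fail on at most one half and one quarter of the interval, respectively. In particular, the $r$th eigenvalue of $\Pi D_a\Pi$ is at most $24W/L$.

Impose the following $2(r-1)$ linear conditions on $v$:

- $P_{b_\nu}\psi$ is orthogonal to the top $r-1$ eigenvectors of $\Pi D_a\Pi$.
- $D_a^{1/2}\psi$ is orthogonal to the top $r-1$ right singular vectors of $H_a$.

Because $D_a=P_{b_\nu}D_aP_{b_\nu}$, the first group gives $\|D_a^{1/2}\psi\|^2\le(24W/L)\|P_{b_\nu}\psi\|^2$. The second group and (B3) then give

$$\|P_{b_{\nu+1}}\psi\|^2\le\|P_a\psi\|^2\le\frac{u_r}{|\eta|}\|P_{b_\nu}\psi\|^2.$$

The three values of $\nu$ impose $6r-6$ conditions in total, so some nonzero $v\in\mathcal V$ satisfies all of them. For this vector, $\|T_\eta v\|^2\le(u_r/|\eta|)^3\|v\|^2$. The max–min characterization of singular values proves (B4).

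**Step 4: Integration.** We have

$$|B|=\frac2\pi\int_0^\infty\frac{B^2}{B^2+\eta^2}\,d\eta,\qquad\frac{B^2}{B^2+\eta^2}=I-\frac{R_\eta+R_{-\eta}}{2i}.$$

Since $P_{b_3}Q_b=0$, it follows that $P_{b_3}|B|Q_b=(i/\pi)\int_{\mathbb R}T_\eta\,d\eta$. The integral converges absolutely by (B4).

Von Neumann's trace inequality gives $|\operatorname{tr}(T_\eta^\dagger T_{\eta'})|\le\sum_ks_k(T_\eta)s_k(T_{\eta'})$. The right side of (B4) has integral $6u_r$. Therefore

$$\big\|P_{b+6L}|B|Q_b\big\|_2^2\le\frac1{\pi^2}\sum_k\Big(\int_{\mathbb R}s_k(T_\eta)\,d\eta\Big)^2\le\frac6{\pi^2}\sum_r(6u_r)^2\le\frac{CW^2}{L^3}\int_b^{b+6L}\|H_a\|_2^2\,da.$$

Now sum over $b\in L\mathbb Z$. Every entry with $z_k-z_l\ge7L$ appears on the left at least once, and almost every $a$ is counted six times on the right. Hermiticity and (B2) complete the proof. □

### 2. Error tails of the pretty good measurement

Consider a finite ensemble $\{\mu_\theta,\rho_\theta\}$ with target functions $f_\theta$. Put $\sigma_\theta=\mu_\theta\rho_\theta$ and $\sigma=\sum_\theta\sigma_\theta$. The PGM has elements $\sigma^{-1/2}\sigma_{\theta'}\sigma^{-1/2}$, completed arbitrarily on $\ker\sigma$. It does not depend on $x$.

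For outcome $\theta'$, let $\Delta'=|f_{\theta'}(x)-f_\theta(x)|$. Let $\Delta=|y-f_\theta(x)|$ be the error of any single-use readout.

**Proposition 2.** *For every $x$, $\ \Pr[\Delta'\ge7L]\le C\,\mathbb E\,\Phi(\Delta)$.*

*Proof.* Define

$$V=\sum_\theta\langle\theta|\otimes\sigma_\theta^{1/2},\qquad U=\sum_y|y\rangle\otimes M_{y|x}^{1/2}V,\qquad A=\begin{pmatrix}0&U^\dagger\\U&0\end{pmatrix}.$$

Give position $f_\theta(x)$ to each coordinate in block $\theta$, and position $y$ to each coordinate in block $y$. The $(y,\theta)$ block of $U$ has squared Hilbert–Schmidt norm $\operatorname{tr}(M_{y|x}\sigma_\theta)$. The sum on the right of (B1) thus equals $2\,\mathbb E\,\Phi(\Delta)$.

We have $U^\dagger U=V^\dagger V$ and $VV^\dagger=\sigma$. Hence the upper left corner of $|A|$ is $\sqrt{V^\dagger V}=V^\dagger\sigma^{-1/2}V$. Its $(\theta',\theta)$ block is $\sigma_{\theta'}^{1/2}\sigma^{-1/2}\sigma_\theta^{1/2}$, whose squared Hilbert–Schmidt norm is the joint probability of $\theta$ and the PGM outcome $\theta'$. The left side of (B1) is therefore at least $\Pr[\Delta'\ge7L]$. □

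From now on, include $x\sim\mathcal D$ in all expectations, and assume $\mathbb E\Delta^p\le\epsilon^p$.

*The case $2\le p<3$.* Take $q=(p+3)/2$ and $w(u)=u^{-(q-1)/2}$. Then $\Phi(u)\le16(3-p)^{-2}\min\{1,(u/L)^q\}$. We integrate Proposition 2 over $L$, using

$$\int_0^\infty pL^{p-1}\min\{1,(u/L)^q\}\,dL=\frac{q}{q-p}u^p.$$

This gives

$$\mathbb E(\Delta')^p\le C(3-p)^{-3}\epsilon^p.\tag{B5}$$

*The case $p=3$.* Put $p'=3-1/\ln(1/\epsilon)$, which lies in $[2,3)$ for $\epsilon\le1/3$. We have $\mathbb E\Delta^{p'}\le\epsilon^{p'}=e\,\epsilon^3$ and $\Delta'\le2$. Applying (B5) with exponent $p'$ yields

$$\mathbb E(\Delta')^3\le2\,\mathbb E(\Delta')^{p'}\le C\epsilon^3\ln^3(1/\epsilon).\tag{B6}$$

*The case $p>3$.* Take $w(u)=(1+u/\epsilon)^{-(p-1)/2}$, so that $W\le2\epsilon/(p-3)$. For every $u\ge0$ we then have $\Phi(u)\le C_p(\epsilon/L)^3(1+u/\epsilon)^p$. Since $\mathbb E(1+\Delta/\epsilon)^p\le2^p$, we obtain the cube law

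$$\Pr[\Delta'\ge t]\le C_p(\epsilon/t)^3\qquad(t>0).\tag{B7}$$

Integrating against $pt^{p-1}$ over $0<t\le2$ gives

$$\mathbb E(\Delta')^p\le C_p\epsilon^3.\tag{B8}$$

### 3. Removing the prior

Fix a finite $\epsilon$-net of $[-1,1]$. The POVMs whose outcomes are functions into this net form a compact convex set. Suppose that, for every finitely supported prior on $\mathcal F$, one of them has expected loss at most $r$. Expected loss is bilinear in the prior and the POVM. By the minimax theorem, each finite subset of $\mathcal F$ admits one POVM with expected loss at most $r$ on all its members. By compactness, one POVM works for all of $\mathcal F$.

For a given prior, apply the PGM to the states $\rho_{\mathcal E}$ and round $f_{\theta'}$ to the net. Rounding adds at most $\epsilon$ to each error. With the loss $\mathbb E_{x\sim\mathcal D}|h(x)-f_{\mathcal E}(x)|^p$, bounds (B5), (B6), and (B8) prove Theorem 1.

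For uniform $\mathcal D$, a union bound and (B7) give

$$\Pr\big[\max_x|h(x)-f_{\mathcal E}(x)|>t+\epsilon\big]\le2^nC_p(\epsilon/t)^3.$$

Choose $t=(C_p2^n/\delta)^{1/3}\epsilon$ and take the indicator of this event as the loss. This proves Theorem 3. □

## Appendix C: Proofs of Theorems 2 and 4

### 1. Two-spin ensembles

Fix an integer $j\ge10$. Let $X_a,Y_a,Z_a$, for $a=1,2$, be the spin operators of two spin-$j$ systems. Write $J_a=X_a-iY_a$ for the lowering operators, so that $\|J_a\|\le2j$. Let $|\theta\rangle$, with $\theta\in\Lambda=\{-j,\dots,j\}^2$, be the joint eigenbasis of $X=(X_1,X_2)$.

The operator $S=Z_1+Z_2$ has integer spectrum in $[-2j,2j]$. Its spectral projectors $\Pi_s$ have rank at most $2j+1$. Also, $\langle\theta'|S|\theta\rangle=0$ unless $\|\theta-\theta'\|_1\le1$.

Let $\gamma$ be a nonnegative function on the spectrum of $S$ satisfying

$$\gamma(0)=\gamma(1)=0,\qquad\gamma(2)>0,\qquad\gamma(s)\le9\gamma(2)s^2.\tag{C1}$$

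Put $V=\sqrt{\gamma(S)}$, $v_\theta=V|\theta\rangle$, and $\mathcal N=\|V\|_2^2$. The *$\gamma$-ensemble* prepares $v_\theta/\|v_\theta\|$ with probability $\|v_\theta\|^2/\mathcal N$.

**Proposition 3.** *There is an absolute constant $c_0>0$ such that every POVM with outcomes $h\in\mathbb R^2$, applied to the $\gamma$-ensemble, satisfies*

$$\Pr\big[\|h-\theta\|_\infty>c_0j\big]\ge c_0\,\gamma(2)\,j/\mathcal N.$$

*Proof.* Clipping outcomes can only reduce errors, so assume $h\in[-j,j]^2$. For a function $\phi$ on $\mathbb R^2$, define

$$U[\phi]=\sum_h|h\rangle\otimes M_h^{1/2}V\phi(h-X).$$

This is linear in $\phi$, and $\|U[\phi]\|_2^2=\mathcal N\,\mathbb E|\phi(h-\theta)|^2$. We first show that $U[\phi]$ is large for a quadratic $\phi$. We then show that small errors cannot account for this.

**Step 1: An operator identity.** Set $K_1=J_2$ and $K_2=-J_1$. These operators commute, and each lowers $S$ by one. The operator

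$$G=X_1K_1+X_2K_2=\tfrac12(J_1^\dagger J_2-J_2^\dagger J_1)$$

commutes with $S$. Consider

$$T(h)=\sum_{a,b}(h_a-X_a)(h_b-X_b)K_aK_b=\sum_{a,b}h_ah_bK_aK_b-2\sum_ah_aGK_a+T(0).$$

On the range of $\Pi_2$, the first two terms on the right map into the ranges of $\Pi_0$ and $\Pi_1$. The operator $V$ annihilates both. Thus $VT(h)\Pi_2=VT(0)\Pi_2$ for every $h$. With $q_{ab}(u)=u_au_b$, completeness of the POVM gives

$$\Big\|\sum_{a,b}U[q_{ab}]K_aK_b\Pi_2\Big\|_2=\|VT(0)\Pi_2\|_2\ge\sqrt{\gamma(2)}\,\|\Pi_2T(0)\Pi_2\|_2.\tag{C2}$$

In the $(Z_1,Z_2)$ eigenbasis, consider the entry of $T(0)$ from $(s,2-s)$ to $(s+2,-s)$. Only the term $X_1^2J_2^2$ can raise the first spin by two. The entry is therefore one quarter of a product of four ladder coefficients $\sqrt{j(j+1)-r(r+1)}$.

For $|s|\le j/2-2$, each coefficient is at least $\sqrt3j/2$. There are at least $j/2$ such integers $s$, so $\|\Pi_2T(0)\Pi_2\|_2\ge cj^{9/2}$.

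Finally, $K_aK_b\Pi_2=\Pi_0K_aK_b\Pi_2$ and $\|K_aK_b\|\le4j^2$. By (C2), some pair $a,b$ satisfies

$$\|U[q_{ab}]\Pi_0\|_2\ge c_1\sqrt{\gamma(2)}\,j^{5/2}\tag{C3}$$

for an absolute constant $c_1>0$.

**Step 2: The contribution of small errors.** Let $e_t(u)=e^{it\cdot u}$. By (C1) and $S\Pi_0=0$,

$$\|U[e_t]\Pi_0\|_2=\|Ve^{-it\cdot X}\Pi_0\|_2\le3\sqrt{\gamma(2)}\,\big\|[S,e^{-it\cdot X}]\Pi_0\big\|_2\le C\sqrt{\gamma(2)}\,j^{3/2}\|t\|_1.$$

The last inequality uses $\|[S,e^{-it\cdot X}]\|\le\|[S,t\cdot X]\|\le j\|t\|_1$ and the rank of $\Pi_0$.

Fix a smooth, compactly supported function $\chi:\mathbb R^2\to[0,1]$ equal to $1$ on $[-1,1]^2$. For $R>0$, Fourier inversion gives

$$\phi_R(u):=q_{ab}(u)\chi(u/R)=R^2\int_{\mathbb R^2}\kappa(t)\,e_{t/R}(u)\,dt,$$

where $\kappa$ is a Schwartz function depending only on $q_{ab}\chi$. It follows that

$$\|U[\phi_R]\Pi_0\|_2\le C\sqrt{\gamma(2)}\,Rj^{3/2}.$$

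Choose $R=c_2j$, with $c_2>0$ small enough that this is at most half the right side of (C3).

**Step 3: Large errors.** The function $q_{ab}-\phi_R$ vanishes for $\|u\|_\infty\le R$. On $[-2j,2j]^2$ its absolute value is at most $4j^2$. Hence

$$\tfrac14c_1^2\gamma(2)j^5\le\|U[q_{ab}-\phi_R]\|_2^2\le16j^4\mathcal N\,\Pr\big[\|h-\theta\|_\infty>c_2j\big].$$

Take $c_0=\min\{c_2,c_1^2/64\}$. □

### 2. Measuring one coordinate

*The first ensemble.* Take $\gamma_0(s)=s(s-1)$ and $V_0=\sqrt{S(S-1)}$. Condition (C1) holds, $\gamma_0(2)=2$, and $\mathcal N=\operatorname{tr}S^2=\Theta(j^4)$.

Fix $a\in\{1,2\}$. The vectors $V_0|\theta\rangle$ and $V_0|\theta'\rangle$ are orthogonal whenever $|\theta_a-\theta'_a|>2$. Let $F_r$ project onto $\operatorname{span}\{V_0|\theta\rangle:\theta_a\le r\}$. The projectors $E_r=F_r-F_{r-1}$, for $-j\le r\le j$, form a measurement once $I-F_j$ is added to $E_j$.

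The projector $F_r$ fixes $V_0|\theta\rangle$ when $r\ge\theta_a$ and annihilates it when $r\le\theta_a-3$. Thus

$$E_rV_0|\theta\rangle=0\quad\text{unless }|r-\theta_a|\le2.\tag{C4}$$

This measurement estimates $\theta_a$ to within $2$ with certainty.

*The second ensemble.* Let $k_*=\lfloor\log_3j\rfloor$. For $0\le k\le k_*$, define

$$g_k(s)=\left(\frac{\sin(3^k\arcsin u)}{3^ku}\right)^2,\qquad u=\frac{s}{2j}.$$

Since $3^k$ is odd, $g_k$ is a polynomial of degree $2(3^k-1)$, and $g_0=1$. On $[-2j,2j]$,

$$0\le g_k(s)\le\min\Big\{1,\Big(\frac{2j}{3^k|s|}\Big)^2\Big\}.$$

Also $g_k(2)\ge4/\pi^2>1/3$, because $3^k\arcsin(1/j)\le\pi/2$ and $\sin v\ge2v/\pi$ on $[0,\pi/2]$.

Put $g=\sum_kg_k$ and $\gamma_1(s)=s(s-1)g(s)^2$. Since $1\le g\le k_*+1\le3g(2)$, condition (C1) holds and $\gamma_1(2)\ge c\log^2j$. Moreover,

$$\|V_0g_k(S)\|_2^2\le(2j+1)\sum_{|s|\le2j}2s^2g_k(s)^2\le Cj^4\,3^{-3k}.\tag{C5}$$

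Here $V=\sum_kV_0g_k(S)$. The triangle inequality and $g\ge1$ therefore give $\mathcal N=\Theta(j^4)$.

Use the same measurement $\{E_r\}$ as before. For $t\ge1$, define a seminorm on operators by

$$[K]_t^2=\sum_\theta\ \sum_{r:\,|r-\theta_a|>t}\|E_rK|\theta\rangle\|^2\le\|K\|_2^2.$$

By (C4) and the degree of $g_k$, we have $[V_0g_k(S)]_t=0$ whenever $2\cdot3^k\le t$. Applying (C5) to the remaining terms gives $[V]_t\le Cj^2t^{-3/2}$. Thus $\Pr[|r-\theta_a|>t]=[V]_t^2/\mathcal N\le Ct^{-3}$. Errors never exceed $2j$, so

$$\mathbb E|r-\theta_a|^3\le C\log j.\tag{C6}$$

### 3. From ensembles to learning problems

Fix $\gamma\in\{\gamma_0,\gamma_1\}$ and $0<\lambda\le1$. For $\xi\in\{-2j,\dots,2j\}^2$, define

$$\omega_\xi=\frac1{\mathcal N}\sum_{\theta\in\Lambda}|v_\theta\rangle\langle v_\theta|\otimes|\xi-\theta\rangle\langle\xi-\theta|.$$

The second register holds a classical offset $z=\xi-\theta$.

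Put $M=2^{n-1}$, and identify inputs with pairs $x=(k,a)\in\{1,\dots,M\}\times\{1,2\}$. For $\boldsymbol\xi=(\xi^1,\dots,\xi^M)$, the channel $\mathcal E_{\boldsymbol\xi}$ measures its input in the computational basis to obtain $x$. It outputs $\bigotimes_k\omega_{\xi^k}$, together with an independent classical $\pm1$ coin of mean

$$f_{\boldsymbol\xi}(k,a)=\lambda\xi^k_a/(4j)\in[-\tfrac12,\tfrac12].$$

The observable $O$ reads the coin. This is a problem of the form (1) with $m=O(2^n\log j)$.

*Single-use model.* Query once and store the output. Given $(k,a)$, read the offset $z$ in block $k$, measure that block's spins with $\{E_r\}$ for coordinate $a$, and predict $\lambda(z_a+r)/(4j)$. For every $\boldsymbol\xi$, the error is distributed as

$$\lambda|r-\theta_a|/(4j),\tag{C7}$$

with $\theta$ drawn from the $\gamma$-ensemble.

*Reusable models.* Put $\alpha=c_0\gamma(2)j/(4\mathcal N)$. We claim that every one-query reusable model satisfies, for some $\boldsymbol\xi$,

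$$\Pr\big[\max_x|h(x)-f_{\boldsymbol\xi}(x)|>c_0\lambda/4\big]\ge\tfrac12\big(1-(1-\alpha)^M\big).\tag{C8}$$

First consider one state $\omega_\xi$ with uniformly random $\xi$. The offset lies in $\Lambda$ with probability $(2j+1)^2/(4j+1)^2\ge1/4$. Conditioned on any such offset, the spins are distributed exactly as the $\gamma$-ensemble. By Proposition 3, any measurement returns $\hat\xi$ with $\|\hat\xi-\xi\|_\infty\le c_0j$ with probability at most $1-\alpha$.

Next consider a joint measurement on $M$ independent blocks. Let $\hat\xi$ range over the finitely many estimates it can return for any block, and put

$$\Omega_{\hat\xi}=\mathbb E_\xi\big[\mathbf 1\{\|\hat\xi-\xi\|_\infty\le c_0j\}\,\omega_\xi\big]\succeq0.$$

By semidefinite duality, the optimal success probability for one block equals the least trace of an operator $\Gamma$ satisfying $\Gamma\succeq\Omega_{\hat\xi}$ for all $\hat\xi$. The operator $\Gamma^{\otimes M}$ dominates every product $\bigotimes_k\Omega_{\hat\xi^k}$. The probability of success in all blocks is therefore at most $(\operatorname{tr}\Gamma)^M\le(1-\alpha)^M$.

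Finally, $\mathcal E_{\boldsymbol\xi}$ is an equal mixture of two channels, whose coins have means $0$ and $2f_{\boldsymbol\xi}$. The first channel discards its input. On that channel, any one-query reusable model reduces to a POVM on $\bigotimes_k\omega_{\xi^k}$. Outcome probabilities of a one-query model are linear in the channel. Setting $\hat\xi^k_a=4j\,h(k,a)/\lambda$ now proves (C8) on average over $\boldsymbol\xi$, and hence for some $\boldsymbol\xi$.

### 4. Choice of parameters

*Theorem 2(i).* Take $n=1$, $\lambda=1$, $\gamma=\gamma_0$, and $j=\lceil1/(2\epsilon)\rceil$. By (C4) and (C7), the single-use error is at most $\epsilon$. Since $\alpha\ge cj^{-3}$, bound (C8) gives (4).

*Theorem 2(ii).* Take $n=1$, $\lambda=1$, and $\gamma=\gamma_1$. By (C6) and (C7), the single-use model has $\operatorname{err}_3\le Cj^{-1}\log^{1/3}j$. Since $\alpha\ge cj^{-3}\log^2j$, bound (C8) gives $\operatorname{err}_3\ge cj^{-1}\log^{2/3}j$ for every one-query reusable model. Choose $j=\lceil C'\epsilon^{-1}\log^{1/3}(1/\epsilon)\rceil$ with a sufficiently large constant $C'$.

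*Theorem 4.* Take $\gamma=\gamma_0$, so that $\alpha\ge c_3j^{-3}$ for an absolute constant $c_3>0$. Choose

$$j=\big\lfloor(c_32^n/(8\delta))^{1/3}\big\rfloor,\qquad\lambda=\min\{1,2j\epsilon\}.$$

The hypothesis $2^n/\delta\ge C$ ensures $j\ge10$. The single-use error is at most $\lambda/(2j)\le\epsilon$. Since $M\alpha\ge4\delta$, the right side of (C8) is at least $(1-e^{-4\delta})/2$, which exceeds $\delta$ for $\delta\le1/4$. Finally, $c_0\lambda/4\ge c\min\{1,(2^n/\delta)^{1/3}\epsilon\}$, which gives (6). □
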